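# Two Dichotomies for Signed Sums and Averages in the Well-Founded Semantics of Answer Set Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating an aggregate in a partial interpretation is coNP-complete in general. For this reason, Alviano, Calimeri, Faber, Leone, and Perri confined their well-founded semantics to monotone and antimonotone aggregates. We ask which of the excluded aggregates are actually hard when the non-ground aggregate is fixed and only the data vary.

For #sum and #avg over the integers we prove two dichotomies between polynomial time and coNP-completeness. The first covers every symbolic set in which no possibly undefined predicate is repeated. It permits projections, cyclic joins and self-joins of two-valued predicates, and its criterion depends on how the atoms separate the summed variable from one another. The second permits repeated undefined predicates. It covers projection-free sets whose weights come from a table over all variables, provided that the repeated atoms differ only by a renaming of variables.

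As a consequence, the well-founded semantics extends with polynomial data complexity to the aggregates on the tractable sides. Every aggregate on a hard side makes it coNP-hard for some fixed program.

## 1. Introduction

The well-founded semantics (Van Gelder, Ross, & Schlipf, 1991) assigns one three-valued model to each logic program. For a fixed program, this model can be computed in time polynomial in the data. Much work has gone into keeping these properties in the presence of aggregates (Kemp & Stuckey, 1991; Pelov, 2004; Pelov, Denecker, & Bruynooghe, 2007).

Alviano, Calimeri, Faber, Leone, and Perri (2011) call an aggregate true, or false, in a partial interpretation if it is so in every total extension. They develop unfounded sets for the language $\mathrm{LP}^{\mathcal A}_{m,a}$ of programs with monotone and antimonotone aggregates. Averages and sums of signed integers fall outside this language. The justification is their Proposition 19, which encodes a propositional formula in a ground #sum literal and concludes that evaluation is coNP-complete.

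In that reduction the aggregate grows with the formula. A programmer, however, writes one aggregate with variables and runs it on changing data. Consider the following two sums, in which margins may be negative and *open* may be undefined:

$$\#\mathtt{sum}\{W,P,S : \mathit{margin}(W,P),\ \mathit{soldAt}(P,S),\ \mathit{open}(S)\},$$

$$\#\mathtt{sum}\{W,P : \mathit{margin}(W,P),\ \mathit{soldAt}(P,S),\ \mathit{open}(S)\}.$$

Both give rise to nonmonotone literals. We will see that the first can be evaluated in polynomial time, whereas the second is coNP-complete. Our question is therefore: *for which symbolic sets is a signed sum intractable?*

Call a predicate *open* if its atoms may be undefined. Our contributions are as follows.

- We classify #sum and #avg over all symbolic sets in which no open predicate is repeated (Theorem 5). After redundant atoms are removed, evaluation is coNP-complete if the set contains one of two patterns, a *leak* or a *fork*. Otherwise it is polynomial.

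- We classify a family of sets with repeated open predicates (Theorem 6). These sets have no projection, take their weights from a table over all variables, and repeat open atoms only up to renaming.

- We show that a classification of all symbolic sets would include one for weighted resilience with self-joins (Proposition 7).

- We prove that the extension of the well-founded semantics to the tractable aggregates has polynomial data complexity. Each hard aggregate destroys this property unless P = NP (Theorem 9).

Section 2 defines the evaluation problem. Sections 3 and 4 prove the two dichotomies, and Section 5 applies them to programs. Related work and conclusions follow in Sections 6 and 7.

## 2. Aggregates over Partial Interpretations

We use the syntax of Alviano et al. (2011). All constants are integers written in binary, and #avg denotes the exact mean.

### 2.1 Symbolic Sets

A *symbolic set* is an expression $S=\{\mathit{Terms}:\mathit{Conj}\}$. Here *Conj* is a conjunction of standard atoms, without built-ins, which contains every variable of *Terms*. Until Section 5, global variables are assumed to have been replaced by constants. The first term is a variable $W$, since a sum of copies of one constant is monotone or antimonotone.

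The variables in *Terms* are *visible*, and the others are *hidden*. We write $\mathrm{var}(\alpha)$ for the set of variables of an atom $\alpha$.

A *match* in a set $D$ of ground atoms is a substitution $h$ with $h(\mathit{Conj})\subseteq D$. Its *answer* is the tuple $h(\mathit{Terms})$, and $\mathrm{Ans}(D)$ is the set of all answers. An aggregate function is applied to the multiset of first components of the answers. For a weight function $\omega$ on constants, put

$$\sigma_\omega(D)=\sum_{\bar c\in \mathrm{Ans}(D)}\omega(c_1).$$

When $\omega$ is the identity, this is the value of #sum.

An *endomorphism* of $S$ is a substitution $g$ of terms for variables with $g(\mathit{Conj})\subseteq \mathit{Conj}$. The set $S$ is *reduced* if every endomorphism that fixes the visible variables is a permutation of the variables. If some such $g$ is not a permutation, replacing *Conj* by $g(\mathit{Conj})$ preserves all answers and removes a variable. Hence every set can be reduced by deleting atoms (Chandra & Merlin, 1977).

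### 2.2 The Evaluation Problem

Each predicate is declared *open* or *closed*. Closed predicates model extensional data, and it is permitted to declare all predicates open.

An *instance* is a pair $L\subseteq U$ of finite sets of ground atoms such that all atoms in $U\setminus L$ have open predicates. It represents the partial interpretation in which $L$ is true, $U\setminus L$ is undefined, and everything else is false. A *completion* is a set $D$ with $L\subseteq D\subseteq U$.

A literal $f(S)\prec k$, where ${\prec}\in\{<,\le,>,\ge\}$, is *true* in an instance if it holds in all completions. It is *false* if it holds in none. A #avg literal does not hold in a completion without answers.

**Definition 1 (Evaluation)** Fix $S$. Each choice of $f\in\{\#\mathtt{sum},\#\mathtt{avg}\}$, of $\prec$, and of "true" or "false" defines a decision problem whose input is an instance and an integer $k$. We call $S$ *tractable* if all these problems are in P, and *hard* if all are coNP-complete.

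Membership in coNP always holds, because the answers of a guessed completion can be listed in polynomial time. The next two lemmas reduce both sides of a dichotomy to minimizing $\sigma_\omega$.

**Lemma 1** If $\min_D\sigma_\omega(D)$ can be computed in polynomial time from an instance and integer weights $\omega$, then $S$ is tractable.

**Proof.** Negating $\omega$ gives the maximum, and the two extreme values decide every #sum literal.

For #avg, use $\omega(c)=c-k$. The literal is true exactly when $\mathrm{Ans}(L)\neq\emptyset$ and $\sigma_\omega(D)\prec0$ for all completions $D$. It is false exactly when, for every match $h$ in $U$, no completion of $(L\cup h(\mathit{Conj}),U)$ satisfies $\sigma_\omega(D)\prec 0$. There are polynomially many matches. □

Let $G=(V,E)$ be a graph with independence number $\iota(G)$, orient its edges arbitrarily, and let $q$ be an integer. Over 0/1 variables, define

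$$P(x)=q-\tfrac12-\sum_{v\in V}x_v+\sum_{uv\in E}x_ux_v,$$

$$P'(x,y)=q-\tfrac12-\sum_{v\in V}x_vy_v+\sum_{uv\in E}x_uy_v.$$

Both polynomials have minimum $q-\frac12-\iota(G)$. Indeed, $s$ vertices spanning $m$ edges contain an independent set of size at least $s-m$. Moreover, $P'(x,y)\ge P(x\wedge y)$, with equality when $x=y$.

**Lemma 2** Suppose that from $(G,q)$ one can compute in polynomial time an instance with $\mathrm{Ans}(L)\ne\emptyset$ and rational weights $\omega$, vanishing on the constants of $S$, such that

$$\min_D\sigma_\omega(D)=q-\tfrac12-\iota(G).$$

Then $S$ is hard.

**Proof.** Multiply $\omega$ by a common denominator. The minimum keeps its sign and has absolute value at least $\frac12$.

Let $b\ge 0$ bound the absolute values of the constants of $S$, and let $c_1,\dots,c_n$ be the other constants of the instance. Choose an integer $K>2(b+n)|\mathrm{Ans}(U)|$. For $\varepsilon=\pm1$, rename each $c_i$ to $\varepsilon K\omega(c_i)+b+i$. This renaming is injective and avoids the constants of $S$. After it, the value of #sum differs from $\varepsilon K\sigma_\omega$ by less than $K/2$.

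Take $\varepsilon=1$. If $\iota(G)<q$, every completion has a positive sum. Otherwise some completion has a negative sum. Since every completion has an answer, the same holds for averages. With bound $k=0$, this proves coNP-hardness of truth for $>,\ge$ and of falsity for $<,\le$. Taking $\varepsilon=-1$ proves the remaining cases. □

## 3. Sets without Repeated Open Predicates

In this section every open predicate occurs at most once in *Conj*. Closed predicates may occur any number of times. An atom is called open if its predicate is.

Two variables are *adjacent* if they occur in a common atom. For a set $Z$ of variables with $W\notin Z$, let $R(Z)$ be the connected component of $W$ after $Z$ is deleted. Let $\partial(Z)$ be the set of variables of $Z$ adjacent to $R(Z)$. If $W\in Z$, put $R(Z)=\emptyset$ and $\partial(Z)=\{W\}$. Thus $\partial(Z)$ consists of the variables at which a path from $W$ can first meet $Z$. In these expressions, a list of atoms stands for its set of variables.

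**Definition 2 (Leak and Fork)** A *leak* is an open atom $\alpha$ such that $\partial(\alpha)$ contains a hidden variable. A *fork* is a pair of open atoms $\alpha,\beta$ such that $\partial(\alpha,\beta)$ is contained neither in $\mathrm{var}(\alpha)$ nor in $\mathrm{var}(\beta)$.

**Example 1** Let all predicates be open. In the second sum of the introduction, $\mathit{open}(S)$ is a leak. The set

$$\{W,X,Y,Z: r(W,X),\ s(X,Y),\ a(Y),\ t(X,Z),\ b(Z)\}$$

has the fork $a(Y),b(Z)$. Replacing $t(X,Z)$ by $t(Y,Z)$ gives a set with neither pattern. The first sum of the introduction also has neither, and the same is true of the cyclic set

$$\{W,X,Y,Z:r(W,X),\ s(X,Y),\ t(Y,Z),\ u(Z,X)\}.$$

### 3.1 The Tractable Case

When both patterns are absent, the open predicates can be decided one at a time, moving away from $W$.

**Lemma 3** If $S$ repeats no open predicate and has no leak and no fork, then $S$ is tractable.

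**Proof.** Let $\alpha,\beta$ be open atoms. As they do not form a fork, we may assume $\partial(\alpha,\beta)\subseteq\mathrm{var}(\alpha)$. Then $R(\alpha)=R(\alpha,\beta)\subseteq R(\beta)$. We can therefore list the open atoms as $\alpha_1,\dots,\alpha_n$ with

$$R(\alpha_1)\subseteq\dots\subseteq R(\alpha_n).$$

In particular, no $\alpha_j$ with $j\ge i$ has a variable in $R(\alpha_i)$.

At stage $i$ we make the predicate of $\alpha_i$ two-valued without changing $\min_D\sigma_\omega(D)$. Put $R=R(\alpha_i)$ and $\partial=\partial(\alpha_i)$. Call an atom of *Conj* *near* if it has a variable in $R$, and *far* otherwise. Near atoms use only variables in $R\cup\partial$. Their predicates are closed or were decided at earlier stages.

For an assignment $\kappa$ to $\partial$, define two numbers.

- Take the extensions of $\kappa$ to $R\cup\partial$ that make the near atoms true, and restrict them to visible variables. Let $w(\kappa)$ be the sum, over the distinct restrictions, of the weight of the value of $W$.

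- Take the extensions of $\kappa$ to all variables outside $R$ that map the far atoms into $D$, and restrict them to visible variables. Let $n_D(\kappa)$ be the number of distinct restrictions.

Near and far atoms share only variables in $\partial$. These are visible, since $\alpha_i$ is not a leak. Hence the answers that extend $\kappa$ form a Cartesian product, and

$$\sigma_\omega(D)=\sum_\kappa w(\kappa)\,n_D(\kappa).$$

The number $w(\kappa)$ is independent of $D$ and computable in polynomial time.

A ground instance $a$ of $\alpha_i$ determines an assignment $\kappa_a$, because $\partial\subseteq\mathrm{var}(\alpha_i)$. The predicate of $\alpha_i$ is not repeated. So adding $a$ to $D$ cannot decrease $n_D(\kappa_a)$, and it leaves every other $n_D(\kappa)$ unchanged.

We may therefore make an undefined $a$ true if $w(\kappa_a)<0$, and false otherwise, without increasing the value of any completion. Atoms of this predicate that are not instances of $\alpha_i$ are irrelevant.

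After $n$ stages we have a minimizing completion, and Lemma 1 applies. □

### 3.2 The Hard Case

Repeated closed predicates can create unintended matches in a reduction. We cancel their contributions by using copies of each gadget with opposite weights.

**Lemma 4** If $S$ is reduced, repeats no open predicate, and has a leak or a fork, then $S$ is hard.

**Proof.** For a leak $\alpha$, let $Z=\mathrm{var}(\alpha)$ and choose a hidden variable $X\in\partial(Z)$. For a fork $\alpha,\beta$, let $Z=\mathrm{var}(\alpha)\cup\mathrm{var}(\beta)$ and choose

$$X\in\partial(Z)\setminus\mathrm{var}(\beta),\qquad Y\in\partial(Z)\setminus\mathrm{var}(\alpha).$$

Call the chosen variables *ports*. References to $\beta$ and $Y$ below concern only the fork case.

In both cases $W\notin Z$. Put $R=R(Z)$, and let $H$ be the set of visible variables in $R$ other than $W$. As before, an atom is near if it has a variable in $R$, and far otherwise.

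*Gadgets.* Given $(G,q)$, a *gadget* $e$ is a set of assignments of labels in $V\cup\{\top\}$ to the ports.

- For a leak, we use the gadgets $\{u,v\}$ for $uv\in E$, $\{v\}$ for $v\in V$, and $\{\top\}$.
- For a fork, we use $\{(u,v)\}$ for $uv\in E$, $\{(v,v)\}$ for $v\in V$, and $\{(\top,\top)\}$.

An *intended substitution* is specified by a gadget $e$, an assignment $\theta\in e$, a set $N\subseteq H$, and bits $b_T$ for $T\in R$, where $b_T=0$ unless $T\in N$. It maps each variable $T$ to a new constant:

$$T\mapsto\begin{cases}(T,e,N,b_T)&\text{if }T\in R,\\ (T,\theta(T))&\text{if }T\text{ is a port},\\ (T)&\text{otherwise.}\end{cases}$$

The *tag* of such a constant is $T$, and a constant of $S$ is its own tag.

Let $U$ be the union of the images of *Conj* under all intended substitutions. The images of $\alpha$ depend only on the label $u$ of $X$, and we denote them by $\alpha_u$. Define $\beta_v$ similarly. The atoms $\alpha_u$ and $\beta_v$ with $u,v\in V$ are undefined, and all other atoms of $U$ are true. The instance has polynomial size, and the gadget for $\top$ ensures $\mathrm{Ans}(L)\neq\emptyset$.

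Give $(W,e,N,0)$ the weight $(-1)^{|N|}w_e$, where $w_e$ will be chosen later. Give all other constants weight zero. Then $\sigma_\omega(D)=\sum_e w_ef_e(D)$, where

$$f_e(D)=\sum_{N\subseteq H}(-1)^{|N|}\,\bigl|\{\bar c\in\mathrm{Ans}(D):c_1=(W,e,N,0)\}\bigr|.$$

*Cancellation.* Let $h$ be a match in a completion $D$. Replacing constants by their tags turns $h$ into an endomorphism $g$ of $S$. The predicates of $\alpha$ and $\beta$ are not repeated, so $g$ fixes every variable in $Z$.

For $T\in H$, let $\varphi_T$ map each constant $(T',e,N,b)$ to $(T',e,N\mathbin{\triangle}\{T\},b')$, where $b'=0$ if $T'=T$ and $b'=b$ otherwise. Let it fix all other constants. It takes intended substitutions to intended substitutions and fixes all atoms with the predicates of $\alpha$ and $\beta$. Hence $\varphi_T(D)\subseteq D$.

Define $h'$ as $\varphi_T\circ h$ on $R$ and as $h$ elsewhere. Since $\varphi_T$ fixes $h(Z)$, the substitution $h'$ agrees with $\varphi_T\circ h$ on near atoms. It agrees with $h$ on far atoms. Thus $h'$ is a match in $D$.

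Consider an answer counted by $f_e(D)$ in which some $T\in H$ is not the tag of the value of any variable in $H$. Choose the first such $T$ in a fixed order, and apply $\varphi_T$ to the values of the variables in $H\cup\{W\}$. By the preceding paragraph, the result is an answer. The operation preserves tags, is its own inverse, and changes the parity of $|N|$ in the first component. These answers therefore cancel in $f_e(D)$.

*The remaining answers.* For a match $h$ producing one of the remaining answers, $g$ fixes $W$ and permutes $H$. Let $g^*$ equal $g$ on $R$ and the identity elsewhere. This is an endomorphism, because $g$ fixes $Z$. It permutes the visible variables, so one of its powers fixes them all. As $S$ is reduced, that power is a permutation of the variables, and hence so is $g^*$. It follows that $g(R)=R$.

Each atom of $U$ contains constants from at most one pair $(e,N)$. Since $R$ is connected, all values of $h$ on $R$ belong to the same pair $(e,N)$. Each port shares an atom with a variable of $R$, so its label comes from an assignment in $e$. There is either only one port or only one assignment in $e$. Thus the port labels of $h$ form some $\theta\in e$.

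Let $\Gamma$ be the set of endomorphisms that permute the variables, map $H$ onto itself, and fix $W$ and all variables outside $R$. Let $m\ge1$ be the number of their distinct restrictions to $H$. We have shown that, on $R$, the match $h$ equals $h_0\circ g^*$ for some $g^*\in\Gamma$ and some intended substitution $h_0$ for $e,\theta,N$. Conversely, every such composition maps the near atoms to true atoms. For fixed $(e,N)$, these compositions give exactly $m2^{|N|}$ assignments to $H\cup\{W\}$, and they give the same ones for every $\theta\in e$.

It remains to count assignments to the visible variables outside $R$. Let $F_\theta$ consist of those obtained by mapping the far atoms into $U$ with port labels $\theta$. Call $\theta$ *active* if its images of $\alpha$ and $\beta$ belong to $D$. All other predicates are two-valued in our instance. Hence all of $F_\theta$ is obtained in $D$ with labels $\theta$ if $\theta$ is active, and nothing is obtained with these labels otherwise.

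Near and far assignments with the same port labels agree on $Z$, so they can be combined freely. Since $\sum_{N\subseteq H}(-2)^{|N|}=(-1)^{|H|}$, we obtain

$$f_e(D)=(-1)^{|H|}\,m\,\Bigl|\bigcup_{\theta\in e\text{ active}}F_\theta\Bigr|.$$

*Choice of weights.* Let $x_u$ and $y_v$ indicate whether $\alpha_u$ and $\beta_v$ belong to $D$. Each $F_\theta$ contains the restriction of an intended substitution and is therefore nonempty.

For a fork, each $f_e$ is thus a nonzero multiple of the corresponding monomial $x_uy_v$, $x_vy_v$ or $1$. So $P'$ is a rational linear combination of the $f_e$.

For a leak, the singleton gadgets give nonzero multiples of $x_v$ and $1$. An edge gadget gives a nonzero multiple of

$$|F_u|x_u+|F_v|x_v-|F_u\cap F_v|\,x_ux_v .$$

Because $X$ is hidden, the intended restriction is the same for $u$ and $v$. Hence $F_u\cap F_v\neq\emptyset$, and $P$ is a rational linear combination of the $f_e$.

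The sets $F_\theta$ do not depend on the weights and are computable in polynomial time. We can therefore compute the required coefficients $w_e$ and apply Lemma 2. □

Lemmas 3 and 4 give the first dichotomy.

**Theorem 5** Let $S$ be a reduced symbolic set in which no open predicate is repeated. If $S$ has a leak or a fork, then it is hard. Otherwise it is tractable.

## 4. Sets with Repeated Open Predicates

When an open predicate is repeated, one ground atom can play several roles, and the argument of Lemma 3 no longer applies. We consider the common situation in which weights are looked up in a table.

**Definition 3 (Tabled Set)** A symbolic set is *tabled* if the following hold:

1. All variables are visible.
2. Some atom contains all variables, and neither its predicate nor $W$ occurs in another atom.
3. Any two open atoms with the same predicate differ only by an injective renaming of variables.

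Condition 3 holds, in particular, if the arguments of every open atom are distinct variables.

**Definition 4 (Layered Set)** A tabled set is *layered* if the following hold:

1. The distinct variable sets of its open atoms form a chain $K_1\subset\dots\subset K_r$.
2. Whenever a renaming $\pi$ takes an open atom $\alpha$ to an open atom $\beta$, it maps each $K_i\subseteq\mathrm{var}(\alpha)$ onto itself.

Under the first condition, open atoms with the same predicate have the same variable set. Each renaming $\pi$ is then a permutation of that set.

**Example 2** Let *link* and *hub* be open. The set

$$\{W,X,Y:\mathit{cost}(W,X,Y),\ \mathit{link}(X,Y),\ \mathit{link}(Y,X)\}$$

is layered. After adding $\mathit{hub}(X)$ it is no longer layered, although it has neither a leak nor a fork.

**Theorem 6** A tabled set is tractable if it is layered, and hard otherwise.

**Proof.** *Layered sets.* We may assume that there is an open atom. For a match $h$ in $U$, let $\nu_j(h)$ be the sequence of sets $(h(K_1),\dots,h(K_j))$. These sequences form a forest under the prefix order. Assign $h(\alpha)$ to the node $\nu_j(h)$ when $\alpha$ is open and $\mathrm{var}(\alpha)=K_j$.

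This assignment is well defined. If $h(\alpha)=h'(\beta)$, then $\beta=\pi(\alpha)$ for a permutation $\pi$ of $K_j$, and $h=h'\circ\pi$ on $K_j$. Since $\pi$ preserves $K_1,\dots,K_j$, we get $\nu_j(h)=\nu_j(h')$.

Each node receives a bounded number of atoms, as their arguments come from $h(K_j)$ and the constants of $S$. Each answer comes from a single match $h$. Its presence depends only on atoms assigned to the path from a root to the leaf $\nu_r(h)$.

For each node, and each truth assignment to the atoms of its proper ancestors, compute the least total weight of the answers at leaves in its subtree. To do so, try all truth assignments to the node's own undefined atoms and add the values of its children; at a leaf, add the weights of the answers that are present. The forest has polynomial size and bounded depth, so Lemma 1 applies.

*The form of the reductions.* Take any family of substitutions for the variables other than $W$. Extend each by a private value for $W$, and let $U$ be the union of their images of *Conj*. By Definition 3, these substitutions are the only matches in $U$, and their weights can be chosen independently.

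*The variable sets do not form a chain.* Choose open atoms $\alpha,\beta$ and variables $X\in\mathrm{var}(\alpha)\setminus\mathrm{var}(\beta)$ and $Y\in\mathrm{var}(\beta)\setminus\mathrm{var}(\alpha)$. Neither variable is $W$.

For each pair $(u,v)$ used in a fork gadget of Lemma 4, map $X$ to $(X,u)$, $Y$ to $(Y,v)$, and every other variable $T\ne W$ to $(T)$. Distinct atoms of *Conj* have distinct images. Make $\alpha_u$ and $\beta_v$ undefined for $u,v\in V$, and all other atoms true. The answers then represent the monomials of $P'$, and Lemma 2 applies.

*The chain is not preserved.* There are open atoms $\alpha$, $\beta=\pi(\alpha)$ and $\delta$ such that $K=\mathrm{var}(\delta)\subset\mathrm{var}(\alpha)$ and $\pi(K)\ne K$. Extend $\pi$ by the identity to the other variables. Some orbit $O$ of $\pi$ meets both $K$ and its complement.

For $T\in O$, let $d(T)$ be the least $d\ge0$ with $\pi^{-d}(T)\notin K$. The values of $d$ are $0,\dots,\ell$ for some $\ell\ge1$. For $T\in O\cap K$ we have $d(\pi^{-1}(T))=d(T)-1$.

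Treat the vertices of $G$ as new constants. For each edge $uv$, define a sequence $(c_t)$ as follows: $c_t=u$ for $t\le0$; the constants $c_1,\dots,c_{\ell+1}$ are distinct and private to the edge; and $c_t=v$ for $t>\ell+1$. Let $h_t$ map each $T\in O$ to $c_{t+d(T)}$, and all other variables to one further constant $*$. Put

$$h'_t=h_t\circ\pi^{-1},\qquad a_t=h_t(\delta),\qquad s_t=h_t(\alpha).$$

Then $h'_t(\delta)=a_{t-1}$ and $h'_t(\beta)=s_t$.

Include $h_t$ and $h'_t$ in the family for $-\ell<t\le\ell+1$. The undefined atoms are the corresponding $a_{t-1}$, $a_t$ and $s_t$. The atom $a_{-\ell}$ depends only on $u$, and $a_{\ell+1}$ depends in the same way on $v$. Joining consecutive $a$-atoms therefore gives a graph $G'$ in which each edge of $G$ has been replaced by a path.

We check that there are no unintended coincidences. The private constants in an inner atom $a_t$ have the indices $[t+1,t+\ell]\cap[1,\ell+1]$. Those in $s_t$ have the indices $[t,t+\ell]\cap[1,\ell+1]$. In each case these index sets are nonempty and distinct for distinct $t$. Hence the $a$-atoms have pairwise different sets of constants, and so do the $s$-atoms.

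Atoms of *Conj* with the same open predicate have the same variables and constants. Also, $\alpha$ and $\delta$ have different predicates. It follows that the undefined atoms required by $h_t$ are exactly $a_t$ and $s_t$. Those required by $h'_t$ are exactly $a_{t-1}$ and $s_t$.

Give $h'_t$ weight $1$ and $h_t$ weight $-1$. Identifying atoms with their truth values, minimization over $s_t$ gives

$$\min_{s_t\in\{0,1\}} s_t(a_{t-1}-a_t)=a_{t-1}a_t-a_t.$$

We can also add any multiple of a single $a$-atom. To do so, extend its assignment on $K$ by mapping every other variable to a new constant $\circ$. All resulting atoms with the predicate of $\alpha$ contain $\circ$ and are true. Mapping every variable to $\circ$ supplies a constant term and an answer in $L$.

Thus we can realize the polynomial $P$ of $(G',q+\ell|E|)$. Each edge of $G$ has received $2\ell$ inner vertices, so $\iota(G')=\iota(G)+\ell|E|$ (Poljak, 1974). Lemma 2 completes the proof. □

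Combining repeated open predicates with hidden variables leads to a known difficulty. The *weighted resilience* problem of a fixed Boolean conjunctive query $B$ takes a set of facts with positive integer weights. It asks for the least total weight of facts whose deletion makes $B$ false.

**Proposition 7** For every Boolean conjunctive query $B$ over one predicate, there is a symbolic set for which minimizing $\sigma_\omega$ is polynomial-time Turing equivalent to the weighted resilience of $B$.

**Proof.** Obtain $B[X,Y]$ by replacing each atom $e(\bar T)$ of $B$ with $p(X,Y,\bar T)$. With fresh variables $W,X,Y,\bar Z$, with *cost* closed and with $p$ open, take

$$\{W,X,Y,\bar Z:\ \mathit{cost}(W,X,Y,\bar Z),\ p(X,Y,\bar Z),\ p(Y,X,\bar Z),\ B[X,Y]\}.$$

Suppose that facts $e(\bar z)$ with weights $\lambda_{\bar z}$ are given and satisfy $B$. Let $\Lambda$ be their total weight. For each fact, make $p(1,0,\bar z)$ undefined, and make

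$$p(0,1,\bar z),\qquad \mathit{cost}(-\lambda_{\bar z},0,1,\bar z),\qquad \mathit{cost}(\Lambda+1,1,0,\bar z)$$

true. A completion satisfying $B[1,0]$ has a positive sum. In any other completion, the sum is minus the weight of the retained facts. The minimum sum is therefore the resilience minus $\Lambda$.

Conversely, any instance splits into independent parts, one for each unordered pair $\{x,y\}$. In each part, try all truth values of $B[x,y]$ and $B[y,x]$. For each query chosen to be true, try all witnessing matches and make their atoms true.

If both queries are false, the value is zero, and feasibility is checked on $L$. If both are true, the tuples $\bar z$ can be optimized independently.

Suppose that only $B[x,y]$ is true. Call $\bar z$ useful if both of its $p$-atoms lie in $U$ and its entries $\mathit{cost}(\cdot,x,y,\bar z)$ have negative total weight. Make the undefined atoms of all other tuples false, and make $p(x,y,\bar z)$ true for useful tuples. What remains is weighted resilience on the atoms $p(y,x,\bar z)$, where deleting an undefined atom costs the lost gain and deleting a true atom has prohibitive cost. □

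## 5. The Complexity of the Well-Founded Semantics

We now return to programs. A predicate is *extensional* if it occurs in no rule head. The input consists of facts over extensional predicates, and these predicates are declared closed.

For arbitrary aggregates we use a form of the unfounded sets of Faber (2005). Let $I$ be a partial interpretation of the ground program. A set $\mathcal X$ of atoms that are not true in $I$ is *unfounded* if every rule with head in $\mathcal X$ has a body literal that is false in $I\cup\neg.\mathcal X$. Falsity persists when an interpretation is extended. Hence the union $\mathit{GUS}(I)$ of all unfounded sets is unfounded.

Let $\mathcal T(I)$ contain the heads of the rules whose body literals are all true in $I$. Let $I_0$ assign to the extensional atoms their input values, and put

$$I_{n+1}=I_n\cup\mathcal T(I_n)\cup\neg.\mathit{GUS}(I_n).$$

Each $I_n$ is consistent, since true bodies remain true and false bodies remain false. We call the limit the *well-founded model*.

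**Proposition 8** This model is contained in every answer set. On $\mathrm{LP}^{\mathcal A}_{m,a}$ programs it is the well-founded model of Alviano et al. (2011).

**Proof.** An answer set $M$ is a minimal model of the rules whose bodies it satisfies. Suppose $I_n\subseteq M$. Then $\mathcal T(I_n)\subseteq M$. Making all atoms of $\mathit{GUS}(I_n)$ false in $M$ gives an extension of $I_n\cup\neg.\mathit{GUS}(I_n)$, which still satisfies those rules. By minimality, these atoms were already false. Thus $I_{n+1}\subseteq M$.

Alviano et al. test antimonotone literals for falsity in $I$, where we use $I\cup\neg.\mathcal X$. Both tests ask whether the literal fails when all undefined atoms are made false. Hence the two notions of unfoundedness agree on sets without true atoms.

Their operator $\mathcal W$ is monotone, and its iterates from $\emptyset$ are consistent (their Theorems 7 and 8). Since $I_0\subseteq\mathcal W(\emptyset)$, its iterates from $I_0$ are increasing and consistent and have the same limit. Their greatest unfounded sets therefore contain no true atoms, so these iterates are exactly the $I_n$. □

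Call an aggregate literal *admissible* if one of the following holds:

- Each of its ground instances is monotone or antimonotone, with a polynomial-time aggregate function.
- Its function is #min or #max.
- Its function is #sum or #avg, and every substitution for its global variables gives a set whose reduced form is on the tractable side of Theorem 5 or Theorem 6.

The last condition is decidable, since there are finitely many substitutions up to a renaming of constants.

**Theorem 9**

1. For a fixed program whose aggregate literals are admissible, the well-founded model is computable in time polynomial in the input facts.
2. For every hard set $S$, there is a fixed program with a single aggregate literal, over $S$, for which deciding the truth of an atom in the well-founded model is coNP-hard.

**Proof.** (1) Monotone and antimonotone literals are evaluated in the completions $L$ and $U$. The nonmonotone #min and #max literals require that there is an answer and that all answers satisfy a bound. Such a literal is true exactly when it holds in $L$ and in $U$. It is false exactly when it fails in $L\cup h(\mathit{Conj})$ for every match $h$ in $U$. Theorems 5 and 6 cover the remaining literals.

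To compute $\mathit{GUS}(I)$, start with the set $\mathcal X$ of all atoms not true in $I$. Repeatedly remove the head of a rule that has no false body literal in $I\cup\neg.\mathcal X$. No member of an unfounded set is ever removed, and the final set is unfounded. The ground program has polynomial size, and the sequence $I_n$ stabilizes after polynomially many steps.

(2) For each open predicate $p$ of $S$, use fresh predicates $p_L$, $p_U$ and $p'$ and the rules

$$p(\bar X)\leftarrow p_L(\bar X),$$

$$p(\bar X)\leftarrow p_U(\bar X),\ \mathtt{not}\ p'(\bar X),\qquad p'(\bar X)\leftarrow p_U(\bar X),\ \mathtt{not}\ p(\bar X).$$

Add the rule $\mathit{goal}\leftarrow f(S)\ge0$, where $f$ is #sum or #avg.

Given an instance, supply its closed atoms directly, its true open atoms through $p_L$, and its undefined atoms through $p_U$. The well-founded model agrees with the instance on the predicates of $S$. It makes *goal* true exactly when the aggregate is true in the instance. □

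## 6. Related Work

The closest results are the intractability theorems of Pelov (2004) and Alviano et al. (2011), neither of which classifies individual symbolic sets. Pelov et al. (2007) obtain polynomial approximations of sums by treating the elements of a three-valued set independently. This loses information when several answers depend on the same undefined atom, whereas our algorithms evaluate the aggregate exactly. Alviano and Faber (2013) identify convexity as a complexity boundary for answer set existence, which is a different problem.

In database theory, Kimelfeld, Vondrák, and Williams (2012) classify deletion propagation for self-join-free queries through head domination. Freire, Gatterbauer, Immerman, and Meliou (2015) classify self-join-free resilience through triads. Leaks and forks resemble these conditions, but the objectives differ, and our criterion depends on a distinguished weight variable. Amezian El Khalfioui and Wijsen (2024) study bounds on aggregates over primary-key repairs. Their main classification concerns rewritability for self-join-free queries and monotone, associative operators.

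Bodirsky, Semanišinová, and Lutz (2024) relate weighted resilience with self-joins to valued constraint satisfaction and obtain a dichotomy for a class of acyclic queries. We know of no classification for all the queries covered by Proposition 7.

Two of our techniques have precedents. The use of tags and duplicated constants in Lemma 4 is adapted from work on counting query answers (Chen & Mengel, 2015; Dell, Roth, & Wellnitz, 2019). There, the results of separate oracle calls can be subtracted. Minima cannot be subtracted in this way, so our cancellation takes place inside one instance, simultaneously for all its completions. The second condition on layered sets is analogous to the absence of inversions in probabilistic databases (Dalvi & Suciu, 2012). Amarilli, Bourhis, and Senellart (2016) connect inversion-free queries with bounded tree-depth, the kind of structure used by the algorithm in Theorem 6.

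## 7. Conclusion

The intractability of signed sums and averages depends on the shape of the symbolic set. When no open predicate is repeated, leaks and forks account for all of it. For tabled sets, the boundary is given by layering. On the tractable sides, aggregates can be used recursively in the well-founded semantics, with exact three-valued evaluation and polynomial data complexity.

We have not classified sets with repeated open predicates outside the tabled class, and Proposition 7 shows that doing so would also classify a broad family of resilience problems. The nonmonotone forms of #times also remain open.
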